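# One greedy kernel algorithm for each norm: Instance optimality of β-greedy interpolation in $L^p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The β-greedy algorithms select kernel interpolation points by weighing the residual against the power function. The known error bounds for the target data-dependent rules require a target in the native space, and none of them improves on the case $\beta=1$, the $f$-greedy algorithm. We ask what the other parameters are good for.

We show that each $\beta\in(0,1)$ is tuned to one $L^p$ norm. For Sobolev kernels of integer smoothness with a local inner product, such as periodic Matérn kernels, an explicit parameter $\beta_p$ gives an algorithm that is instance optimal in $L^p$. For every bounded measurable target, one of its first $Cn$ interpolants matches, up to a constant, the best approximation by local solutions of the kernel's differential equation on $n$ adaptively sized patches, with the error on each patch measured uniformly. The same holds for Matérn kernels of integer smoothness on Lipschitz domains if the target vanishes near the boundary.

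For these kernels no other $\beta\in[0,1]$ has this property. There is a single function in the native space on which all of them, $f$-greedy included, have a strictly smaller order of convergence in $L^p$.

## 1 Introduction

Kernel interpolation recovers a function from scattered values, and its accuracy depends on where these values are taken.

We first fix notation. Let $k$ be a strictly positive definite kernel on a $d$-dimensional compact set $\Omega$, with native space $\mathcal H$, inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For finite $X\subset\Omega$, every $f:\Omega\to\mathbb R$ has a unique interpolant in $V(X)=\operatorname{span}\{k(\cdot,x):x\in X\}$. The power function is
$$P_X(x)=\max\{|v(x)|:\ \|v\|\le1,\ v|_X=0\}.\tag{1}$$
For nested sets $X_i=\{x_1,\dots,x_i\}$ we write $s_i$ for the interpolant, $r_i=f-s_i$ for the residual, and $P_i=P_{X_i}$.

Wenzel, Santin and Haasdonk [19] introduced the β-greedy algorithms, in which $x_{i+1}$ maximizes $|r_i|^\beta P_i^{1-\beta}$. The values $\beta=0,\frac12,1$ give the $P$-greedy [4], $f\cdot P$-greedy [7] and $f$-greedy [16] algorithms. If $\mathcal H=W_2^m(\Omega)$ and $f\in\mathcal H$, then
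$$\min_{n<i\le2n}\|r_i\|_{L^\infty}\le C\,n^{-\left(\frac md-\frac{1-\beta}2\right)/\max\{1,\beta\}}\|f\|.\tag{2}$$
This was proved in [19] with a logarithmic factor, which was removed in [15]. The exponent is best at $\beta=1$, and the recent native space rates of Karvonen and Santin [12] do not favor any other value either. This raises a question: *is any other member of the scale ever more accurate than $f$-greedy, and what does it optimize?*

A heuristic suggests an answer. Put $a=m-d/2$. Where the points have spacing $h$, one expects $P_i\approx h^a$. If
$$\beta=\beta_p:=\frac{ap}{ap+d},\qquad 0<p<\infty,\tag{3}$$
the rule then maximizes roughly $|r_i|\,h^{d/p}$, which is the $L^p$ error on one cell. For example, $f\cdot P$-greedy should belong to $p=d/a$. The obstacles to a proof are that greedy points can cluster, that each new point changes the residual everywhere, and that no native norm is available for a rough target.

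We prove that (3) is the right answer for the kernels of integer smoothness described in Assumption 1. Our benchmark $E_n(f)_p$ is the best $L^p$ size of local uniform errors on $n$ adaptively sized patches (Definition 4). If the inner product is local, or if $f$ vanishes near $\partial\Omega$, then the $\beta_p$-greedy algorithm satisfies
$$\min_{i\le C_0n}\|r_i\|_{L^p}\le C\,E_n(f)_p$$
for bounded measurable $f$. No continuity is required and no logarithm is lost. Conversely, every other $\beta\in[0,1]$ loses a power of $n$ on a suitable $f\in\mathcal H$.

The closest earlier results concern other ways of choosing points. Rates outside the native space are known for quasi-uniform points [14]. DeVore and Ron [6] obtain nonlinear $L^p$ rates from a non-interpolatory scheme with centers adapted to the target. Hangelbroek [10] treats interpolation at points of slowly varying density. Equilibrating local errors goes back to Birman and Solomyak [2], and instance optimal algorithms on trees to Binev and DeVore [1].

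Section 2 collects background material. Section 3 proves two estimates for arbitrary points, and Section 4 applies them to the β-greedy rule. Section 5 contains the optimality theorems and rates for targets with jumps. Section 6 gives the examples that exclude the other parameters, and Section 7 concludes.

## 2 Background results on kernel interpolation

### 2.1 Kernels of integer smoothness

The following assumption is in force throughout.

**Assumption 1.** The set $\Omega$ is the closure of a bounded connected Lipschitz domain in $\mathbb R^d$, or the torus $\mathbb R^d/(2\pi\mathbb Z)^d$, for which $\partial\Omega=\emptyset$. For an integer $m>d/2$:

1. $\mathcal H=W_2^m(\Omega)$ with equivalent norms.
2. There is a differential operator $L$ of order $2m$ with continuous coefficients such that $\langle g,v\rangle=\int_\Omega(Lg)v$ for all $v\in\mathcal H$ and $g\in C_c^{2m}$. Here $C_c^{2m}$ consists of the $C^{2m}$ functions whose support misses $\partial\Omega$.

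By mollification, it follows that
$$\langle u,v\rangle=0\quad\text{if $u,v$ have disjoint supports, one of which misses }\partial\Omega.\tag{4}$$
We call $k$ *local* if (4) holds without the condition on $\partial\Omega$.

The periodic Matérn kernel, with Fourier coefficients $(1+|\omega|^2)^{-m}$, is local. So is the reproducing kernel of the standard inner product of $W_2^m(\Omega)$.

The Matérn kernel of $\mathbb R^d$, restricted to a domain $\Omega$, satisfies Assumption 1 with $L$ a multiple of $(1-\Delta)^m$, because the minimal norm extension of $g\in C_c^{2m}$ is its extension by zero. It need not be local. On an interval it is, since the extension beyond an endpoint depends only on the derivatives at that endpoint.

We write $\lesssim$ for inequalities whose constants depend only on $k$, $\Omega$ and fixed parameters. Put $B(x,R)=\{y\in\Omega:|y-x|<R\}$. For $x\in\Omega$ and $R\le3$, the set $B=B(x,R)$ has measure $|B|\asymp R^d$. We use the following standard facts.

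*Polynomials.* If $\pi$ has degree less than $m$ and $S$ is a measurable subset of a Euclidean ball $V$, then $\sup_V|\pi|\le(4d|V|/|S|)^{m-1}\sup_S|\pi|$ by the Remez inequality [3]. Hence the supremum of $|\pi|$ over the Euclidean ball, its supremum over $B$ and its quadratic mean over $B$ are comparable. Applying the inequality to sublevel sets gives
$$R^{-d}\int_B|\pi|^{-\xi}\lesssim\big(\sup_B|\pi|\big)^{-\xi},\qquad0\le\xi\le1/m.\tag{5}$$

*Local approximation.* Since $a\ge\frac12$, we have $W_2^m\subset C^{1/2}$. The Bramble–Hilbert lemma, applied to an extension of $v$, gives a polynomial $\pi_Bv$ of degree less than $m$, linear in $v$, with
$$\sup_B|v-\pi_Bv|+R^{1/2}|v-\pi_Bv|_{C^{1/2}(B)}\lesssim R^a\|v\|.\tag{6}$$
For $R\le1$ this implies
$$|v(y)-v(x)|\lesssim\Big(\frac{|y-x|}R\Big)^{1/2}\big(\sup_B|v|+R^a\|v\|\big),\qquad y\in B,\tag{7}$$
$$\sup_\Omega|v|\lesssim R^a\|v\|\qquad\text{if $v=0$ outside }B.\tag{8}$$
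To obtain (8) for small $R$, use (6) and the Remez inequality on $B(x,3R)$, which contains a ball $B(y,R)$ on which $v=0$. For $R$ bounded below, (8) is the Sobolev embedding.

*Cutoffs.* Let $0<\varepsilon\le1$, let $|D^j\zeta|\lesssim\varepsilon^{-j}$ for $j\le m$, and let $S$ be the $\varepsilon$-neighborhood of $\operatorname{supp}\zeta$ in $\Omega$. The product rule and the interpolation inequality for intermediate derivatives, used on Lipschitz patches of diameter comparable to and less than $\varepsilon$, give
$$\|\zeta v\|\lesssim\|D^mv\|_{L^2(S)}+\varepsilon^{-m}\|v\|_{L^2(S)}.\tag{9}$$

*Bumps.* Fix a smooth $\psi$ supported in $\{|y|<\frac14\}$ with $0\le\psi\le1=\psi(0)$. Then $\|\psi((\cdot-x)/R)\|\lesssim R^{-a}$ for $R\le 1$, and so
$$P_X(x)\gtrsim\min\{1,\operatorname{dist}(x,X)\}^a.\tag{10}$$

*Iteration lemma* [9, Lemma 6.1]. Let $F\ge0$ be bounded on $[R',R'']$. Suppose that $F(R_1)\le\vartheta F(R_2)+U(R_2-R_1)^{-\xi}+U'$ whenever $R'\le R_1<R_2\le R''$, where $0\le\vartheta<1$, $\xi>0$ and $U,U'\ge0$. Then $F(R')\le C(\vartheta,\xi)\big(U(R''-R')^{-\xi}+U'\big)$.

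### 2.2 Greedy kernel interpolation

Maxima need not exist for discontinuous targets. We therefore use the weak rule of [15], parametrized as in [12]. Fix $\gamma\in(0,1]$. For $0<\beta<\infty$ put $\theta=1/\beta-1$. A *β-greedy sequence* is a sequence of distinct points with
$$t_i:=|r_i(x_{i+1})|\,P_i(x_{i+1})^\theta\ \ge\ \gamma\sup_{\Omega\setminus X_i}|r_i|P_i^\theta,\qquad i\ge0.\tag{11}$$
For $\beta=0$ the condition is $P_i(x_{i+1})\ge\gamma\sup P_i$. Such sequences exist if $f$ is bounded, $\beta\le1$ and $\gamma<1$. Our results hold for every such sequence, including those with $\gamma=1$. Note that $\beta=\beta_p$ means $a\theta=d/p$.

The Newton basis $v_1,v_2,\dots$ of a sequence of distinct points is orthonormal in $\mathcal H$. It satisfies $v_i|_{X_{i-1}}=0$ and $v_i(x_i)=P_{i-1}(x_i)$.

## 3 Analysis for arbitrary point sequences

### 3.1 Counting points with a large power function

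A *scale function* is a $\frac12$-Lipschitz map $\rho:\Omega\to(0,1]$. We put $N(\rho)=\int_\Omega\rho^{-d}$, which is comparable to the number of cells in a mesh of local width $\rho$.

Products of power function values are bounded by determinant or volume arguments in [5, 13, 19]. The next theorem is a spatially varying version that also controls clustering. Its successive determinant updates are those used to bound the information gain in [18].

**Theorem 2.** There is a constant $K$ such that the following holds for every scale function $\rho$ and all distinct $x_1,\dots,x_M\in\Omega$. Put $\delta_i=\min\{\rho(x_i),\operatorname{dist}(x_i,X_{i-1})\}$ and $I=\{i:P_{i-1}(x_i)\ge K\rho(x_i)^a\}$. Then
$$\sum_{i\in I}\Big(1+\log\frac{\rho(x_i)}{\delta_i}\Big)\lesssim N(\rho).$$

*Proof.* For $j\ge0$ let $Z_j$ be a maximal $2^{-j}$-separated subset of $\{\rho\le2^{-j}\}$. The balls $B(z,2^{-j-1})$, $z\in Z_j$, are disjoint and lie in $\{\rho\le2^{1-j}\}$. Hence
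$$\sum_j\#Z_j\lesssim\sum_j2^{jd}\,|\{\rho\le2^{1-j}\}|\lesssim N(\rho).$$
For $z\in Z_j$ put $B_{z,j}=B(z,2^{1-j})$, and let $q_{z,j}(v)$ be $2^{2ja}$ times the mean of $(\pi_{B_{z,j}}v)^2$ over $B_{z,j}$. These quadratic forms have uniformly bounded rank. By (6),
$$q_{z,j}(v)^{1/2}+\|v\|\asymp2^{ja}\sup_{B_{z,j}}|v|+\|v\|.\tag{12}$$
In particular $q_{z,0}\lesssim\|\cdot\|^2$. For $j\ge1$, the ball $B_{z,j}$ lies in some $B_{z',j-1}$, so $q_{z,j}\lesssim q_{z',j-1}+\|\cdot\|^2$.

For $i\in I$ write $\rho_i=\rho(x_i)$. If $\delta_i=\rho_i$, put $F_i(v)=\rho_i^{-a}v(x_i)$. Otherwise let $y_i\in X_{i-1}$ be nearest to $x_i$, and put
$$F_i(v)=\rho_i^{-a}(\rho_i/\delta_i)^{1/2}\big(v(x_i)-v(y_i)\big).$$
If $2^{-j-1}<\rho_i\le2^{-j}$, then $B(x_i,\rho_i)$ lies in some $B_{z,j}$. So (7) and (12) give $F_i^2\lesssim q_{z,j}+\|\cdot\|^2$.

Regard all these forms as matrices on $\operatorname{span}\{v_i:i\in I\}$, in the Newton basis. Start with the identity, add the $q_{z,j}$ in order of increasing $j$, and then add the $F_i^2$. Each added form has bounded rank and is at most a constant multiple of the current sum. Each addition therefore multiplies the determinant by at most a constant. It follows that
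$$\big(\det(F_i(v_{i'}))_{i,i'\in I}\big)^2=\det\sum_{i\in I}F_i^2\le C^{N(\rho)+\#I},$$
with $C$ independent of $K$.

The matrix on the left is triangular, since $F_i(v_{i'})=0$ for $i<i'$. Its diagonal entries are at least $K(\rho_i/\delta_i)^{1/2}$. Choose $K^2=eC$ and take logarithms. ∎

### 3.2 A local power function estimate

The standard bound $|r_i|\le P_i\|r_i\|$ involves a global norm. The next lemma replaces this norm by local quantities. Its first step is the hole-filling argument of elliptic regularity theory (see [8, 9]). Related energy arguments give the decay of Lagrange functions [11]. Part b) localizes the estimate of [19, Lemma 7].

Let $0<R\le1$, $B_\varrho=\{y\in\Omega:\operatorname{dist}(y,\Sigma)<\varrho\}$ and $B=B_R$, in one of three situations:

- $\Sigma=\{x\}$ and $k$ is local.
- $\Sigma=\{x\}$ and $B$ misses $\partial\Omega$.
- $\Sigma=\partial\Omega$. In this case constants may depend on $R$.

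**Lemma 3.** Let $X\subset\Omega$ be finite, $P=P_X$ and $\eta\ge0$. Suppose that $w\in\mathcal H$ vanishes on $X\cap B$, and that
$$|\langle w,\varphi\rangle|\le\eta R^{-a}\|\varphi\|\qquad\text{for all }\varphi\in\mathcal H\text{ with }\operatorname{supp}\varphi\subset B,\ \varphi|_X=0.\tag{13}$$
Let $\Psi(\varrho)$ be the least number such that $|w|\le\Psi(\varrho)\min\{1,R^{-a}P\}$ on $B_\varrho$.

a) For every $q>0$, we have $\Psi(R/2)\lesssim\eta+R^{-d/q}\|w\|_{L^q(B)}$.

b) If $\theta\ge0$ and $(|w|-\eta)_+P^\theta\le T$ on $B$, then
$$\Psi(R/2)\lesssim\eta+T\,\Pi^{-\theta},\qquad\text{where }\Pi=R^a+\sup_BP.$$

*Proof. Step 1: an energy estimate.* Let $R/2\le R_1<R_2\le R$ and $\varepsilon=(R_2-R_1)/8$. Choose cutoffs as in (9), with $\zeta=1$ on $B_{R_1+3\varepsilon}$ and $\zeta=0$ outside $B_{R_1+4\varepsilon}$, and with $\zeta'=1$ on $B_{R_1+5\varepsilon}$ and $\zeta'=0$ outside $B_{R_1+6\varepsilon}$.

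In each of the three situations, $(1-\zeta')w$ is orthogonal to $\zeta w$. Thus
$$\|\zeta w\|^2=\langle w,\zeta w\rangle-\langle(\zeta'-\zeta)w,\zeta w\rangle,$$
and (13) gives $\|\zeta w\|\le\eta R^{-a}+\|(\zeta'-\zeta)w\|$. With $\Phi(\varrho)=\int_{B_\varrho}|D^mw|^2$, inequality (9) yields
$$\Phi(R_1)\le C\Big(\Phi(R_2)-\Phi(R_1)+(R_2-R_1)^{-2m}\int_{B_{R_2}}w^2+\eta^2R^{-2a}\Big).$$
Add $C\Phi(R_1)$ to both sides and divide by $C+1$. The resulting inequality holds for all pairs of radii, so the iteration lemma on $[(R_1+R_2)/2,R_2]$ gives
$$\Phi\Big(\frac{R_1+R_2}2\Big)\lesssim(R_2-R_1)^{-2m}\int_{B_{R_2}}w^2+\eta^2R^{-2a}.$$
Now take a cutoff $\chi$ that equals $1$ on $B_{R_1}$ and $0$ outside $B_{R_1+\varepsilon}$. By (1) and (8), $\Psi(R_1)\lesssim R^a\|\chi w\|<\infty$. For $\Sigma=\partial\Omega$, the Sobolev embedding replaces (8). Applying (9) again, we obtain
$$\Psi(R_1)\lesssim\eta+\Big(\frac R{R_2-R_1}\Big)^mR^{-d/2}\|w\|_{L^2(B_{R_2})}.\tag{14}$$

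*Step 2: absorption.* Suppose that for some $\sigma\in(0,1]$ and $S\ge0$,
$$R^{-d/2}\|w\|_{L^2(B_\varrho)}\lesssim\eta+S^\sigma\Psi(\varrho)^{1-\sigma},\qquad R/2\le\varrho\le3R/4.\tag{15}$$
On this interval, (14) and Young's inequality give
$$\Psi(R_1)\le\tfrac12\Psi(R_2)+C\Big(\frac R{R_2-R_1}\Big)^{m/\sigma}(\eta+S).$$
The iteration lemma then gives $\Psi(R/2)\lesssim\eta+S$.

For $q\le2$, the bound $w^2\le|w|^q\Psi(\varrho)^{2-q}$ on $B_\varrho$ gives (15) with $\sigma=q/2$ and $S=R^{-d/q}\|w\|_{L^q(B)}$. This proves a) for $q\le2$. Larger $q$ follow by Hölder's inequality.

*Step 3: proof of b).* Let $\Sigma=\{x\}$. Choose $y_0\in B$ with $P(y_0)\ge\frac12\sup_BP$, and let $v$ attain (1) at $y_0$. Put $Q=R^a+|\pi_Bv|$. Since $|v|\le P$, inequality (6) gives $Q\lesssim R^a+P$ on $B$ and $Q(y_0)\gtrsim\Pi$. Together with (5) and $Q\ge R^a$, this shows that
$$R^{-d}\int_BQ^{-\xi}\lesssim\Pi^{-\xi},\qquad0\le\xi\le1/m.$$
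For $\Sigma=\partial\Omega$, the constant $Q=R^a$ has the same properties, because $P$ is bounded.

Put $W=(|w|-\eta)_+$ and $\Psi=\Psi(\varrho)$. On $B_\varrho$ we have $W\le\Psi$ and $WR^a\le\Psi P$. Hence $WQ\lesssim\Psi P$, and so $W^{1+\theta}Q^\theta\lesssim\Psi^\theta T$. Combining this with $W\le\Psi$ gives
$$W\lesssim(TQ^{-\theta})^\sigma\Psi^{1-\sigma},\qquad\sigma=\frac1{2m(1+\theta)}.$$
As $2\sigma\theta\le1/m$, integration gives (15) with $S=T\Pi^{-\theta}$. ∎

## 4 Analysis of β-greedy algorithms

### 4.1 A benchmark for adaptive approximation

We call $u\in\mathcal H$ *harmonic in $B$* if $\langle u,\varphi\rangle=0$ for all $\varphi\in\mathcal H$ supported in $B$. Away from $\partial\Omega$, this is the weak form of $Lu=0$. A function in $V(Y)$ is harmonic in every ball that misses $Y$.

**Definition 4.** For bounded $f$ put
$$e(f;x,R)=\inf\Big\{\sup_{B(x,R)}|f-u|:\ u\text{ harmonic in }B(x,R)\Big\}.$$
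For $0<p<\infty$, let $E_n(f)_p$ be the infimum of $\|\omega\|_{L^p}$ over all measurable $h:\Omega\to(0,1]$ and $\omega:\Omega\to[0,\infty)$ such that
$$\int_\Omega h^{-d}\le n,\qquad e(f;x,h(x))\le\omega(x)\quad\text{for all }x\in\Omega.$$

This is finite for $n\ge|\Omega|$. It is a variable-mesh analogue of the averaged moduli of smoothness of Sendov and Popov [17]. Local suprema appear because the algorithm sees point values.

The quantity $e$ is subadditive in $f$, increases with the ball, and is at most the supremum of $|f|$ on the ball. In particular, if $n$ balls $B(z_j,R_j)$ with $R_j\le\frac12$ cover $\Omega$, then
$$E_{Cn}(f)_p^p\lesssim\sum_{j=1}^nR_j^d\,e(f;z_j,2R_j)^p.$$
The competitor may thus choose $n$ patches freely, with an arbitrary local solution on each and no matching conditions between them.

**Remark** (Comparison with kernel expansions). Let $s\in V(Y)$ with $\#Y\le n$, let $\int h^{-d}\le n$, and let $0<\delta\le\frac12$. Use the mesh $\min\{h,\max\{\operatorname{dist}(\cdot,Y),\delta\}\}$, with $u=s$ where $\operatorname{dist}(x,Y)\ge\delta$ and $u=0$ elsewhere. This gives
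$$E_{Cn\log(1/\delta)}(f)_p\lesssim\Big\|\sup_{B(\cdot,h(\cdot))}|f-s|\Big\|_{L^p}+(n\delta^d)^{1/p}\sup|f|.$$
So the benchmark also covers kernel expansions with free centers and coefficients, at a logarithmic cost in their number, if their error is measured by local suprema.

**Lemma 5.**

a) For $g\in C_c^{2m}$ and $R\le1$, we have $e(g;x,R)\lesssim R^{2m}\sup_{B(x,R)}|Lg|$.

b) For bounded $f$ and $\lambda>0$, the function
$$\rho_\lambda(x)=\tfrac14\sup\{R\in(0,1]:\ R^{d/p}e(f;x,R)\le\lambda\}$$
is a $\frac14$-Lipschitz scale function, and $N(\rho_\lambda)\le4^d\big(n+\lambda^{-p}E_n(f)_p^p\big)$ for $n\ge|\Omega|$.

*Proof.* a) Let $z$ be the orthogonal projection of $g$ onto the closure of the functions supported in $B=B(x,R)$. Then $g-z$ is harmonic in $B$. By (8),
$$\|z\|^2=\int(Lg)z\lesssim R^{d+a}\|z\|\sup_B|Lg|.$$
Apply (8) once more and use $d+2a=2m$.

b) The admissible radii at $x$ form an interval that contains all small $R$. If $R$ is admissible at $x$ and $|x-y|<R$, then $R-|x-y|$ is admissible at $y$. This gives the Lipschitz bound. For $(h,\omega)$ as in Definition 4, the radius $\min\{h,(\lambda/\omega)^{p/d}\}$ is admissible. Hence $(4\rho_\lambda)^{-d}\le h^{-d}+(\omega/\lambda)^p$, and we integrate. ∎

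### 4.2 The number of steps above a threshold

We now show that a β-greedy point can fall very close to an earlier one only where the power function is large. Theorem 2 then bounds the total cost of such events.

**Proposition 6.** Let $k$ be local and $\beta=\beta_p$. There is $\varepsilon>0$, depending only on $k,\Omega,p,\gamma$, such that the following holds for bounded measurable $f$. If $t_i\ge t>0$ for $0\le i\le M$, and $\rho=\rho_{\varepsilon t}$, then
$$M\lesssim N(\rho),\qquad\|r_M\|_{L^p}^p\lesssim t_M^p\,N(\rho).$$

*Proof. Step 1: refined scales.* Let $c_0\in(0,1)$ be a constant to be fixed, and put $\delta_i=\operatorname{dist}(x_i,X_{i-1})$, with $\delta_1=\infty$. Start from $\rho^{(0)}=\rho$. Call $i\in\{1,\dots,M\}$ *exceptional* if $\delta_i<c_0\rho^{(i-1)}(x_i)$. In that case put
$$\rho^{(i)}(x)=\min\{\rho^{(i-1)}(x),\ \delta_i+\tfrac12|x-x_i|\},$$
and otherwise put $\rho^{(i)}=\rho^{(i-1)}$. This is a decreasing sequence of scale functions. In both cases $\delta_i\ge c_0\rho^{(i)}(x_i)$, so
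$$|x_j-x_{j'}|\ge c_0\,\rho^{(i)}(x_{j'})\qquad\text{for }j<j'\le i.\tag{16}$$

*Step 2: a pointwise bound.* Fix $0\le i\le M$ and $x\in\Omega$. Put $R=\rho^{(i)}(x)$, $B=B(x,R)$ and $\omega=2\varepsilon t\rho(x)^{-d/p}$. By the definition of $\rho$, there is $u$ harmonic in $B$ with $|f-u|\le\omega$ on $B$.

Since $\rho^{(i)}\ge R/2$ on $B$, (16) shows that $X_i\cap B$ is $c_0R/2$-separated. The summands of
$$b=\sum_{y\in X_i\cap B}(f-u)(y)\,\psi\Big(\frac{\cdot-y}{c_0R}\Big)$$
therefore have disjoint supports, and there are at most $Cc_0^{-d}$ of them. Thus $|b|\le\omega$ and $\|b\|\le C(c_0)\,\omega R^{-a}$.

The function $w=u+b-s_i$ vanishes on $X_i\cap B$ and satisfies $|w-r_i|\le2\omega$ on $B$. For the test functions in (13), we have $\langle w,\varphi\rangle=\langle b,\varphi\rangle$. By (11), Lemma 3 b) applies with $\eta=(C(c_0)+2)\omega$ and $T=t_i/\gamma$. We get
$$|r_i(x)|\le C_1\varepsilon t\,\rho(x)^{-d/p}+C_2\,t_i\,\Pi^{-\theta},\qquad\Pi=R^a+\sup_BP_i.\tag{17}$$
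Here $C_1$ depends on $c_0$, while $C_2$ does not. Neither depends on $\varepsilon$.

*Step 3: exceptional points.* Let $i+1$ be exceptional and take $x=x_{i+1}$ in Step 2. The Newton basis function $v_{i+1}$ satisfies $|v_{i+1}|\le P_i$ and vanishes at a point within distance $c_0R$ of $x$. By (7), $P_i(x)\le C_3c_0^{1/2}\Pi$.

Since $t_i=|r_i(x)|P_i(x)^\theta$, the last term of (17) is at most $C_2(C_3c_0^{1/2})^\theta|r_i(x)|$. As $\theta>0$, we can fix $c_0$ so that this is at most $\frac12|r_i(x)|$. Then
$$t\le t_i\le2C_1\varepsilon t\,\big(P_i(x)/\rho(x)^a\big)^\theta,$$
where we used $a\theta=d/p$. Choosing $\varepsilon=(2C_1K^\theta)^{-1}$, we conclude that
$$P_i(x_{i+1})\ge K\rho(x_{i+1})^a\qquad\text{whenever $i+1$ is exceptional}.\tag{18}$$

*Step 4: counting.* Since $\rho$ is $\frac14$-Lipschitz, the inequality $\delta_i+\frac12|x-x_i|<\rho(x)$ forces $|x-x_i|<4\rho(x_i)$. Integrate $(\delta_i+\frac12|x-x_i|)^{-d}$ over this ball. By (18) and Theorem 2,
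$$N(\rho^{(M)})\le N(\rho)+C\sum_{i\text{ exceptional}}\Big(1+\log\frac{\rho(x_i)}{\delta_i}\Big)\lesssim N(\rho).$$
By (16) and the Lipschitz property, the balls $B(x_j,c_0\rho^{(M)}(x_j)/8)$, $j\le M$, are disjoint. Each contributes at least a fixed amount to $N(\rho^{(M)})$. This proves $M\lesssim N(\rho)$.

Finally, (17) and $\Pi\ge R^a$ give
$$|r_M(x)|\lesssim t_M\,\rho^{(M)}(x)^{-d/p}.\tag{19}$$
Integrating the $p$-th power completes the proof. ∎

## 5 Convergence rates for greedy kernel interpolation

### 5.1 Instance optimality for local kernels

**Theorem 7.** Let $k$ be a local kernel satisfying Assumption 1, let $0<p<\infty$, and let $\beta=\beta_p$. There are $C_0\in\mathbb N$ and $C>0$, depending only on $k,\Omega,p,\gamma$, with the following property. Let $f$ be bounded and measurable, let $n\ge|\Omega|$ be an integer, and let $i^*$ minimize $t_i$ over $0\le i\le C_0n$. Then
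$$\|f-s_{i^*}\|_{L^p}\le C\,E_n(f)_p.\tag{20}$$

*Proof.* Put $t=t_{i^*}$ and $E=E_n(f)_p$. If $t=0$, then $r_{i^*}=0$ by (11). Otherwise Lemma 5 b) gives
$$N(\rho)\lesssim n+(E/t)^p\tag{21}$$
for $\rho=\rho_{\varepsilon t}$. Proposition 6 with $M=C_0n$ gives $C_0n\le C'(n+(E/t)^p)$, with $C'$ independent of $C_0$. For $C_0\ge2C'$, it follows that $nt^p\le E^p$. Proposition 6 with $M=i^*$ now gives $\|r_{i^*}\|_{L^p}^p\lesssim nt^p+E^p\le2E^p$. ∎

The index $i^*$ is determined by numbers that the algorithm computes anyway.

### 5.2 Matérn kernels on bounded domains

For a kernel that is not local, a layer at the boundary needs separate treatment. Put $b_n=n^{-(a+1/p)/(d-1)}$ if $d\ge2$, and $b_n=e^{-n}$ if $d=1$.

**Theorem 8.** Let $k$ satisfy Assumption 1 with $\partial\Omega\ne\emptyset$, let $\beta=\beta_p$, and fix $R_0\in(0,1]$. Suppose that $f$ is bounded and measurable, and agrees with some $g\in\mathcal H$ on $\{\operatorname{dist}(\cdot,\partial\Omega)<R_0\}$. Then, with $n$ and $i^*$ as in Theorem 7,
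$$\|f-s_{i^*}\|_{L^p}\le C\big(E_n(f)_p+b_n\|g\|\big),$$
where $C_0$ and $C$ now also depend on $R_0$. In particular, (20) holds if $f$ vanishes within distance $R_0$ of $\partial\Omega$.

*Proof.* Write $G=\|g\|$ and $D(x)=\operatorname{dist}(x,\partial\Omega)$. We first prove the conclusion of Proposition 6 for
$$\rho=\min\{\rho_{\varepsilon t},\ \tfrac14\max\{D,\delta\}\},\qquad\delta=\varepsilon_1(1+G/t)^{-\beta/a},$$
where $\varepsilon_1\le R_0/2$ is a small constant. This $\rho$ is again $\frac14$-Lipschitz.

Locality was used only to obtain (18) and (19). Where $D(x)\ge\delta$, the balls of Step 2 miss $\partial\Omega$. Lemma 3 is then available, and both estimates follow as before.

Let $D(x)<\delta$. Apply Lemma 3 b) with $\Sigma=\partial\Omega$, $R=R_0$, $w=g-s_i$, $\eta=G$ and $T=t_i/\gamma$. It gives
$$|r_i(x)|\lesssim(G+t_i)P_i(x).\tag{22}$$
For $x=x_{i+1}$, multiplying by $P_i(x)^\theta$ shows that $P_i(x)\gtrsim(1+G/t)^{-\beta}=(\delta/\varepsilon_1)^a$. This gives (18) if $\varepsilon_1$ is small. For general $x$ in the layer, (22) and (11) give $|r_M(x)|^{1+\theta}\lesssim(G+t_M)^\theta t_M$. Hence
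$$|r_M(x)|\lesssim t_M(1+G/t)^{1-\beta}\lesssim t_M\delta^{-d/p},$$
which implies (19). The conclusion of Proposition 6 follows.

It remains to bound $N(\rho)$. For $d\ge2$,
$$N(\rho)\lesssim N(\rho_{\varepsilon t})+\delta^{1-d}\lesssim N(\rho_{\varepsilon t})+1+(G/t)^\xi,\qquad\xi=\frac{d-1}{a+d/p}<p.$$
Moreover $(G/t)^\xi\le n+n\,(n^{-1/\xi}G/t)^p=n+(b_nG/t)^p$. For $d=1$, the additional term is $1+\log(1+G/t)\lesssim n+(b_nG/t)^p$. So (21) holds with $E=E_n(f)_p+b_nG$, and we conclude as in Theorem 7. ∎

**Corollary 9** (Targets with jumps). Let $\Gamma\subset\Omega$ be closed, with $|\{\operatorname{dist}(\cdot,\Gamma)<\delta\}|\le C\delta$ for all $\delta>0$. Let $f$ be bounded and measurable, vanish near $\partial\Omega$, and have bounded continuous derivatives up to order $2m$ on $\Omega\setminus\Gamma$. Then the $\beta_p$-greedy algorithm satisfies
$$\min_{i\le n}\|r_i\|_{L^p}\le C_f\big(n^{-2m/d}+n^{-1/(p(d-1))}\big),$$
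where the second term is omitted for $d=1$.

*Proof.* Let $\delta=n^{-1/(d-1)}$, or $\delta=e^{-n}$ if $d=1$. Put $h=\min\{n^{-1/d},\frac12\max\{\operatorname{dist}(\cdot,\Gamma),\delta\}\}$, so that $\int h^{-d}\le C_fn$.

If $\operatorname{dist}(x,\Gamma)\ge\delta$, then $f$ agrees on $B(x,h(x))$ with a function in $C_c^{2m}$. Lemma 5 a) then allows $\omega(x)=C_fn^{-2m/d}$. Elsewhere take $\omega=\sup|f|$. This gives $E_{C_fn}(f)_p\le C_f(n^{-2m/d}+\delta^{1/p})$. Apply Theorem 7 on the torus, and Theorem 8 with $g=0$ otherwise. ∎

## 6 Examples

We now show that the other parameters fail. In this section constants may depend on the example. The lower bounds rest on the fact that an interpolant is harmonic in any ball without interpolation points.

**Lemma 10.** Let $B=B(x,R)$, $R\le1$, miss $\partial\Omega$, and put $B'=B(x,R/2)$. Let $g,\varphi\in C_c^{2m}$ with $\operatorname{supp}\varphi\subset B'$. Suppose that $|g|\le A$ on $B$ and $|\langle g,\varphi\rangle|\ge cAR^d\sup|L\varphi|>0$. Then every $u$ harmonic in $B$ satisfies
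$$\sup_{B'}|g-u|\gtrsim A,\qquad\|g-u\|_{L^p(B)}\gtrsim AR^{d/p},$$
with constants depending only on $k,\Omega,c,p$.

*Proof.* We have $\langle g,\varphi\rangle=\int(g-u)L\varphi$, so $\|g-u\|_{L^1(B')}\ge cAR^d$. This gives the first claim, and the second for $p\ge1$.

For $p<1$ we may assume $\|g-u\|_{L^p(B)}\le AR^{d/p}$. Lemma 3 a), with $w=u$, $X=\emptyset$ and $\eta=0$, then gives $|u|\lesssim A$ on $B'$. Hence $AR^d\lesssim A^{1-p}\int_B|g-u|^p$. ∎

The lemma applies to $g=\varphi=A\psi((\cdot-x)/\delta)$ with $R=\delta/2$, uniformly in $A>0$ and $\delta\le1$. Indeed, $\|g\|^2\gtrsim A^2\delta^{-2a}$ by (8), and $\sup|Lg|\lesssim A\delta^{-2m}$.

### 6.1 A native space target that singles out $\beta_p$

The target consists of two families of bumps. They are equally hard to approximate in $L^p$, but they are concentrated differently. Every rule with $0<\beta\le1$ and $\beta\neq\beta_p$ neglects one of them.

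**Theorem 11.** Let $k$ satisfy Assumption 1, let $0<p<\infty$, and let $m<\alpha<2m$. There is $f\in\mathcal H$, vanishing near $\partial\Omega$, such that:

a) $E_n(f)_p=O(n^{-\alpha/d})$. Hence the $\beta_p$-greedy algorithm satisfies $\min_{i\le n}\|r_i\|_{L^p}=O(n^{-\alpha/d})$.

b) For every $\beta\in[0,1]\setminus\{\beta_p\}$ there are $\alpha'<\alpha$ and $c>0$ such that every β-greedy sequence satisfies $\|r_n\|_{L^p}\ge c\,n^{-\alpha'/d}$ for all $n\ge1$.

*Proof. Construction.* Fix $0<\kappa_1<\kappa_2$ with $m+\kappa_2(a+d/p)<\alpha$. For $\nu\in\{1,2\}$ and $j\ge1$ put
$$\ell_{\nu,j}=\ell_02^{-\kappa_\nu j},\qquad\delta_{\nu,j}=2^{-j}\ell_{\nu,j},\qquad A_{\nu,j}=2^{-j\alpha}\ell_{\nu,j}^{-d/p}.$$
We omit indices when they are clear. For small $\ell_0$ we can place cubes $Q_{\nu,j}$ of side $\ell_{\nu,j}$ so that the tripled cubes have disjoint interiors and lie in a compact subset of $\Omega\setminus\partial\Omega$. We line up each family consecutively, so that $\bigcup_{j>J}Q_{\nu,j}$ has diameter $O(\ell_{\nu,J})$.

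Divide $Q_{\nu,j}$ into $2^{jd}$ cubes of side $\delta$. Let $f_{\nu,j}$ be the sum of the bumps $A\psi((\cdot-z)/\delta)$ over their centers $z$, and put $f=\sum f_{\nu,j}$. The bumps are orthogonal by (4), and
$$\|f_{\nu,j}\|^2\lesssim2^{jd}A^2\delta^{-2a}\lesssim2^{-2j(\alpha-m-\kappa_\nu(a+d/p))}.$$
Hence $f\in\mathcal H$.

*Proof of a).* Fix $J\ge1$ and $\xi\in(\alpha/(2m),1)$. Split $f$ into the pieces $f_{\nu,j}$ with $j\le J$ and the two tails $\sum_{j>J}f_{\nu,j}$.

For a piece supported in a set $S$ of diameter $O(\ell)$, use $h=\min\{1,\max\{h_0,\operatorname{dist}(\cdot,S)\}\}$ with some $h_0\le\ell$. Then $\int h^{-d}\lesssim(\ell/h_0)^d+\log(2/\ell)$, and we may take $\omega=0$ outside a set of measure $O(\ell^d)$.

For $f_{\nu,j}$ take $h_0=2^{-\xi(J-j)}\delta$. By Lemma 5 a),
$$\int h^{-d}\lesssim2^{Jd}\,2^{-(1-\xi)d(J-j)}+j,\qquad\|\omega\|_{L^p}\lesssim2^{-J\alpha}\,2^{-(2m\xi-\alpha)(J-j)}.$$
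For a tail take $h_0=\ell_{\nu,J}$, and let $\omega=A_{\nu,J}$ near its support. This is allowed because $A_{\nu,j}$ decreases in $j$. Then $\int h^{-d}\lesssim J$ and $\|\omega\|_{L^p}\lesssim2^{-J\alpha}$.

The minimum of all these $h$ and the sum of all these $\omega$ are admissible for $f$. Summing the geometric series gives $E_{C2^{Jd}}(f)_p\lesssim2^{-J\alpha}$. Theorems 7 and 8 give the rate.

*Proof of b).* We first show that there are constants $\Lambda$ and $j_0$ with the following property. If $j\ge j_0$ and
$$P_i(x_{i+1})\ge K(\Lambda\delta_{\nu,j})^a\qquad\text{for all }i<n\text{ with }x_{i+1}\in Q_{\nu,j},\tag{23}$$
then $\|r_n\|_{L^p}\gtrsim2^{-j\alpha}$.

Apply Theorem 2 with $\rho=\min\{1,\Lambda\delta+\frac12\operatorname{dist}(\cdot,Q_{\nu,j})\}$. For $2^j\ge\Lambda$, it bounds $\#(X_n\cap Q_{\nu,j})$ by $C(\Lambda^{-d}2^{jd}+j)$. Choose first $\Lambda$ and then $j_0$ so that this is at most $2^{jd}/2$. At least half of the open balls inscribed in the small cubes then miss $X_n$. Lemma 10 gives $\|r_n\|_{L^p}^p\gtrsim2^{jd}A^p\delta^d=2^{-j\alpha p}$, as claimed.

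Let $J$ be minimal with $n<2^{Jd}$. It now suffices to verify (23) for some $\nu$ and some $j\ge j_0$ with $j=\vartheta J+O(1)$, where $\vartheta<1$ is fixed. The assertion then holds with $\alpha'=\vartheta\alpha$.

Let $\beta=0$. For $i<n$, some point of $\Omega$ has distance $\gtrsim2^{-J}$ from $X_i$. By (10), $P_i(x_{i+1})\gtrsim2^{-Ja}$. So (23) holds with $\nu=1$ and $\vartheta=1/(1+\kappa_1)$.

Let $0<\beta\le1$. Then
$$A_{\nu,j}\,\delta_{\nu,j}^{a\theta}\asymp2^{-j\mu_\nu},\qquad\mu_\nu=\alpha+a\theta+\kappa_\nu(a\theta-d/p)>0.$$
Since $\beta\ne\beta_p$, we have $\mu_1\ne\mu_2$. Rename the two families $-$ and $+$ so that $\mu_-<\mu_+$. For $i<n$, one of the $2^{Jd}$ inscribed balls in $Q_{-,J}$ misses $X_i$. Lemma 10, (10) and (11) give
$$t_i\gtrsim2^{-J\mu_-}.\tag{24}$$

Suppose now that $i<n$ and $x=x_{i+1}\in Q_{+,j}$. Put $R=\Lambda'\delta$, where $\Lambda'$ is a constant and $2^j\ge\Lambda'$. Then $f=f_{+,j}$ on $B(x,R)$. By Assumption 1 and (8), the function $w=f_{+,j}-s_i$ satisfies (13) with $\eta=C(\Lambda')^{2m}A$. Lemma 3 b) gives
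$$|r_i(x)|\lesssim(\eta+t_iR^{-a\theta})\,R^{-a}P_i(x).$$
If $\eta R^{a\theta}\le t_i$, multiplying by $P_i(x)^\theta$ shows that $P_i(x)\ge cR^a$, with $c$ independent of $\Lambda'$.

Fix $\Lambda'$ so that $c(\Lambda')^a\ge K\Lambda^a$. Then $\eta R^{a\theta}\lesssim2^{-j\mu_+}$. By (24), the condition $\eta R^{a\theta}\le t_i$ holds for $j=\lceil J\mu_-/\mu_+\rceil+C$ with $C$ large. This proves (23) with $\vartheta=\mu_-/\mu_+$. ∎

### 6.2 Discontinuous targets for $\beta\ge1$

For $\beta\ge1$, a single discontinuity prevents convergence even in regions where the target is smooth.

**Proposition 12.** Let $1\le\beta<\infty$, and let $f$ be bounded, measurable and not continuous. Suppose that on a ball $B=B(z,R)$, $R\le1$, which misses $\partial\Omega$, the function $f$ agrees with some $g\in C_c^{2m}$ such that $Lg$ has no zero in $B$. Then every β-greedy sequence has only finitely many points in $B(z,R/2)$, and $\inf_i\|r_i\|_{L^p}>0$ for every $p>0$.

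*Proof.* Since $\theta\le0$ and the $P_i$ are uniformly bounded, (11) gives $\sup|r_i|\lesssim t_i$. The interpolants are continuous, and $f$ has positive uniform distance from $C(\Omega)$. Hence $t_i\gtrsim1$.

Lemma 3 a) for $w=g-s_i$ gives $|r_i|\lesssim(1+t_i)P_i\lesssim t_iP_i$ on $B(z,R/2)$. A point $x_{i+1}$ in this ball therefore has $P_i(x_{i+1})^{1/\beta}\gtrsim1$. Since $\mathcal H\subset C^{1/2}$, we have $P_i\lesssim\operatorname{dist}(\cdot,X_i)^{1/2}$. So these points are uniformly separated, and there are finitely many.

Choose a ball inside $B(z,R/2)$ that contains none of them. Choose $\varphi\in C_c^{2m}$, supported in the concentric ball of half the radius, with $\int\varphi\,Lg\ne0$. Lemma 10 gives a lower bound independent of $i$. ∎

There are targets satisfying the hypotheses of both Corollary 9 and Proposition 12, for example a smooth bump plus the indicator function of a disjoint interior ball. Thus (20) also fails for $1\le\beta<\infty$: on such a target, either the selection breaks down or the error stays away from zero.

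## 7 Conclusion and outlook

For the kernels considered here, the parameter $\beta\in(0,1)$ amounts to a choice of norm. The β-greedy algorithm is instance optimal, relative to $E_n(f)_p$, exactly for
$$p=\frac{\beta}{1-\beta}\cdot\frac{d}{m-d/2},$$
with the boundary restriction of Theorem 8 when the kernel is not local. In particular, $f\cdot P$-greedy is the right rule for the mean square error precisely when $m=d$. The power function factor, usually motivated by stability, can improve the order of convergence, and it allows discontinuous targets.

Three questions remain open. Our proofs use a differential operator, so they do not cover fractional smoothness. We do not know the sharp boundary term in Theorem 8. Finally, we have found no norm for which a parameter $\beta>1$ is the optimal one, and the $f/P$-greedy limit $\beta=\infty$ has not been treated.
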